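# Secrecy over Gaussian MIMO Channels with an Unknown Eavesdropper of Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian multiple-input multiple-output (MIMO) wiretap channels with finite memory. The main channel is known. Of the eavesdropper, which may be noiseless, only the number of antennas $n_e$ and the memory $m_e$ are known. We show that the secrecy capacity is positive if and only if $n_e<n^*$, where $n^*$ is computed from $m_e$ and from the ranks of finitely many convolution matrices of the main channel. The threshold is the same for time-invariant and for arbitrarily varying eavesdroppers, and it can be far above the number of receive antennas. For time-invariant eavesdroppers we determine the secrecy capacity of every main channel up to a term bounded in the power. For eavesdroppers that may distribute their samples freely in time, we show that a main channel of rank $r$ which satisfies a balance condition has exactly $r(1-n_e/n^*)^+$ secure degrees of freedom. The condition holds for every channel with one receive antenna, and for almost every channel with $n_r$ receive antennas and memory at least $2n_r-2$. For arbitrarily varying eavesdroppers we give bounds on the secure degrees of freedom, which coincide under an explicit rank condition.

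## I. Introduction

In the wiretap channel (WTC) [1], [2], a transmitter sends a message to a receiver and conceals it from an eavesdropper. The secrecy capacity of the memoryless Gaussian MIMO WTC was found in [3], [4]. Shlezinger, Zahavi, Murin and Dabora [5] extended it to channels with finite memory. They also gave a necessary and sufficient condition for positive secrecy capacity, and observed that memory creates new opportunities for secrecy. Their transmitter knows the eavesdropper's impulse response, and uses it to select favorable frequencies and directions.

A passive eavesdropper does not report its channel, and much work has aimed at removing this assumption. Artificial noise was proposed in [6], and compound MIMO WTCs were studied in [8]. He and Yener [7] allowed an arbitrary noiseless eavesdropper with $n_e$ antennas. They showed that a memoryless main channel of rank $r$ then has $(r-n_e)^+$ secure degrees of freedom (s.d.o.f.). In particular, an eavesdropper with as many antennas as the receiver rules out secrecy, because it can copy the main channel.

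For frequency-selective channels, precoding into the eavesdropper's null space was proposed in [10], and spatio-temporal artificial noise was analyzed in [11]. Closest to our work, Mutangana, Kumar and Tandon [12] and Mutangana and Tandon [13] obtained positive s.d.o.f. by exploiting a difference between the lengths of the two impulse responses. Their schemes send bursts of data and artificial noise, and need no knowledge of the main channel's taps. These are achievability results for randomly drawn channels, and do not cover an eavesdropper whose taps are chosen adversarially.

In this paper we ask how much secrecy the model of [5] provides when *only the number of antennas and the memory* of the eavesdropper are known. An eavesdropper with a short memory cannot simply copy the main channel, but it may compensate with additional antennas. To our knowledge, this exchange between antennas and memory has not been characterized.

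***Main Contributions:*** We find the exact number of antennas at which a noiseless eavesdropper of a given memory forces the secrecy capacity to zero. For time-invariant eavesdroppers we determine the s.d.o.f. of every main channel. For time-varying eavesdroppers we obtain matching bounds under the conditions stated in Theorem 1.

As an example, consider $n_t$ transmit antennas, $n_r$ receive antennas, main-channel memory $m\ge \max\{1,m_e\}$, and $n_t\ge n_r(m+1)$. For almost every main channel, the s.d.o.f. against an arbitrarily varying eavesdropper equal
$$\Big(n_r-n_e\frac{m_e+1}{m+1}\Big)^+ ,$$
in place of the value $(n_r-n_e)^+$ of [7].

Our converses use the fact that an eavesdropper can transfer memory from one antenna to another. Our time-varying direct part shows that time variation gives the eavesdropper no more than time sharing among time-invariant filters would. We use the theory of minimal bases [14], [15], limiting and dimension-counting ideas from pole placement [16], [17], and a largest-maximizer argument in the manner of Harder and Narasimhan [18].

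Section II formulates the problem. Section III derives the main result. Section IV treats generic channels and gives examples, and Section V concludes.

## II. Notations and Problem Formulation

### A. Notations

Logarithms are to base 2, and $a^+=\max\{a,0\}$. A finite input sequence $\mathbf x[i]$ is identified with $\sum_i\mathbf x[i]D^i$. A *rational subspace* is a subspace $\mathcal F$ of $\mathbb R(D)^n$ over the field of rational functions, and $\mathcal F^\perp$ is its annihilator. We use two facts from [14].

- **F1.** A rational subspace $\mathcal F$ of dimension $s$ has a *minimal* polynomial basis, which has full rank at every value of $D$. Its degrees $f_1,\dots,f_s$ are the *indices* of $\mathcal F$. The polynomial vectors of $\mathcal F$ with degree below $\theta$ form a real space of dimension $\sum_i(\theta-f_i)^+$.
- **F2.** Let $\deg\mathcal F\triangleq\sum_if_i$. Then $\deg\mathcal F^\perp=\deg\mathcal F$. The maximal minors of a minimal basis are coprime, and their largest degree is $\deg\mathcal F$.

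For a polynomial matrix $\mathsf K(D)$, let $\mathsf T_\theta(\mathsf K)$ be the real matrix of the map $\mathbf x\mapsto\mathsf K\mathbf x$ on polynomial vectors of degree below $\theta$. Its kernel depends only on the rational row space $\mathcal K$ of $\mathsf K$, and we denote its rank by $c_\theta(\mathcal K)$. If $\mathsf K$ has $n_t$ columns and $\mathcal K^\perp$ has indices $\epsilon_i$, then F1 and F2 give
$$c_\theta(\mathcal K)=n_t\theta-\sum_i(\theta-\epsilon_i)^+,\qquad \theta\dim\mathcal K\le c_\theta(\mathcal K)\le\theta\dim\mathcal K+\deg\mathcal K. \tag{1}$$

### B. Channel Model

The input $\mathbf X[i]\in\mathbb R^{n_t}$ is zero outside $0\le i<l$, and satisfies the per-symbol constraint $\mathbb E\|\mathbf X[i]\|^2\le P$. The receiver observes the complete response
$$\mathbf Y[i]=\sum_{\tau=0}^m\mathsf H[\tau]\mathbf X[i-\tau]+\mathbf W[i],\qquad 0\le i<l+m .$$
The noise is zero-mean, stationary and Gaussian, with a finite-length autocorrelation and a positive definite spectral density. By scaling, we take this density to be at most $\mathsf I$.

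The $n_r\times n_t$ matrix $\mathsf H(D)=\sum_\tau\mathsf H[\tau]D^\tau$ is known to all terminals. Its rational row space is $\mathcal H$, with $r\triangleq\dim\mathcal H\ge1$, and we write $c_\theta\triangleq c_\theta(\mathcal H)$.

The eavesdropper observes $\mathsf G\mathbf X$, where $\mathbf X\in\mathbb R^{n_tl}$ is the stacked codeword. A row of $\mathsf G$ is a *sample at time $i$*, $0\le i<l+m_e$, if it involves only $\mathbf X[i-m_e],\dots,\mathbf X[i]$. We consider three nested classes of matrices $\mathsf G$.

- **Time-invariant (TI):** $\mathsf G$ is the convolution matrix of an $n_e\times n_t$ polynomial matrix of degree at most $m_e$. This is the eavesdropper of [5], with unknown taps.
- **Arbitrarily varying (AV):** $\mathsf G$ has $n_e$ arbitrary samples at each time. For $m_e=0$ this is the eavesdropper of [7].
- **Sample-limited (SL):** $\mathsf G$ has at most $n_e(l+m_e)$ samples, placed at arbitrary times as in the wiretap channel II [9].

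The matrix $\mathsf G$ may depend on the code, but not on the transmitted signal. As the gains are unrestricted, adding a fixed noise at the eavesdropper changes nothing (see Lemma B.1).

### C. Definitions

**Definition 1.** A rate $R$ is *achievable* against a class if, for every $\epsilon>0$ and all large $l$, there is a code with a stochastic encoder and a uniform message $M$ such that:

- the rate is at least $R-\epsilon$;
- the error probability is at most $\epsilon$;
- $I(M;\mathsf G\mathbf X)\le\epsilon$ for all $\mathsf G$ in the class.

The secrecy capacity $C_s(P)$ is the supremum of the achievable rates. The s.d.o.f. are $d\triangleq\lim_{P\to\infty}2C_s(P)/\log P$. Lower and upper bounds on $d$ refer to the lower and upper limit, respectively.

Superscripts indicate the class, so that $C_s^{SL}\le C_s^{AV}\le C_s^{TI}$.

**Definition 2.** The *interception number* of a rational subspace $\mathcal K$ is
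$$n^*(\mathcal K)\triangleq\sup_{\theta\in\{1,2,\dots\}}\frac{c_\theta(\mathcal K)}{\theta+m_e},$$
and $n^*\triangleq n^*(\mathcal H)$. The main channel is *balanced* if $c_\theta(\mathcal K)\ge c_\theta\dim\mathcal K/r$ for all $\theta$ and all rational subspaces $\mathcal K\subseteq\mathcal H$.

A burst of $\theta$ symbols occupies $c_\theta$ dimensions at the receiver and $\theta+m_e$ samples at each eavesdropper antenna. The interception number is the supremum of the ratio of these two quantities. By (1), $c_\theta=r\theta+\deg\mathcal H$ for $\theta\ge rm$. Hence $n^*$ is the maximum of $r$ and the ratios with $1\le\theta\le rm$, and $r\le n^*\le n_t$. Every channel with $r=1$ is balanced.

**Definition 3.** A class *emulates* a matrix $\mathsf A$ with $n_tl$ columns if $I(M;\mathsf A\mathbf X)\le\sup_{\mathsf G}I(M;\mathsf G\mathbf X)$ for every joint distribution of $(M,\mathbf X)$, the supremum being over the class.

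## III. The Secrecy Capacity with an Unknown Finite-Memory Eavesdropper

**Theorem 1.** *For the channel of Subsection II-B, the following hold.*

*(a) If $n_e\ge n^*$, then all three secrecy capacities are zero for every $P$. If $n_e<n^*$, then $C_s^{TI}(P)\ge C_s^{AV}(P)>0$ for every $P>0$, and $d^{SL}\ge1-n_e/n^*$.*

*(b) As $P\to\infty$, $C_s^{TI}(P)=\frac12d^{TI}\log P+O(1)$, where*
$$d^{TI}=r-\max\{\dim\mathcal K:\ \mathcal K\subseteq\mathcal H,\ n^*(\mathcal K)\le n_e\}. \tag{2}$$

*(c) We have*
$$d^{SL}\le r\,(1-n_e/n^*)^+, \tag{3}$$
*with equality if the main channel is balanced.*

*(d) Let $n_e<n_t$ and $m_e\le m$, and let $\theta_e$ be the least positive integer with $n_t\theta_e>n_e(\theta_e+m_e)$. Then*
$$d^{SL}\le d^{AV}\le\Big(r-n_e\frac{\theta_e+m_e}{\theta_e+m}\Big)^+, \tag{4}$$
*with equality throughout if $c_{\theta_e}=r(\theta_e+m)$.*

***Proof Outline:***

- Subsection III-A bounds the secrecy capacity by determinants and ranks.
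- Subsection III-B identifies observations that the eavesdropper can emulate, which yields the converses.
- Subsection III-C bounds the determinants uniformly over the eavesdroppers, which yields the direct parts.
- Subsection III-D combines these steps.

### A. Reduction to Determinants and Ranks

Let $\mathsf T=\mathsf T_l(\mathsf H)$, let $\Pi_{\mathsf G}$ be the orthogonal projection onto $\ker\mathsf G$, and for a given class define
$$\Gamma_l(\rho)\triangleq\inf_{\mathsf G}\tfrac12\log\det\big(\mathsf I+\rho\,\mathsf T\Pi_{\mathsf G}\mathsf T^T\big).$$

**Proposition 1.** *For each class,*
$$C_s(P)\ge\liminf_{l\to\infty}\frac1l\,\Gamma_l\Big(\frac P{2n_t}\Big)-\frac{n_r}2 .$$
*Moreover, if $C_s^{AV}$ is positive at some power, then it is positive at every $P>0$.*

*Proof:* We use a Gaussian codebook with artificial noise and quantize the set of eavesdroppers, following the approach of [7]. The details are in Appendix A. ∎

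**Proposition 2.** *Suppose that for all large $l$ a class emulates a matrix $\mathsf A_l$, and that the restriction of $\mathsf T$ to $\ker\mathsf A_l$ has rank $s_l\le\delta l+o(l)$. If $\delta=0$, then $C_s(P)=0$. If $\delta>0$, then $C_s(P)\le\frac\delta2\log P+O(1)$ as $P\to\infty$.*

*Proof:* Let $\Pi$ project onto $\ker\mathsf A_l$. The vector $(\mathsf I-\Pi)\mathbf X$ is a function of $\mathsf A_l\mathbf X$. Hence
$$I(M;\mathbf Y)-I(M;\mathsf A_l\mathbf X)\le I(M;\mathbf Y|\mathsf A_l\mathbf X)\le h(\mathsf T\Pi\mathbf X+\mathbf W)-h(\mathbf W)\le\frac{s_l}2\log\Big(1+\frac{CPl}{s_l}\Big),$$
where the last expression is zero for $s_l=0$. The constant $C$ does not depend on $l$, because $\|\mathsf T\|$ is bounded and the noise spectrum is bounded below. Emulation gives $I(M;\mathsf A_l\mathbf X)\le\epsilon$, and Fano's inequality completes the proof. ∎

### B. Observations That the Eavesdropper Can Emulate

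**Proposition 3.**

*(i) If the row space of a polynomial matrix $\mathsf K$ satisfies $n^*(\mathcal K)\le n_e$, then the TI class emulates $\mathsf T_l(\mathsf K)$ for every $l$.*

*(ii) Let $e_0,\dots,e_{l+m_e-1}$ be nonnegative integers. Suppose that, for all $0\le a\le b<l$, the columns of $\mathsf A$ belonging to times $a,\dots,b$ have rank at most $e_a+\dots+e_{b+m_e}$. Then $\mathsf A$ is emulated by the class of matrices with $e_i$ samples at each time $i$.*

*Proof:* In both cases we first enlarge the row space so that it has a basis with the correct total length. We then redistribute the lengths by small perturbations. The details are in Appendix B. ∎

### C. Uniform Lower Bounds

**Proposition 4.**

*(i) Let $d$ be the right-hand side of (2). Then $C_s^{TI}(P)\ge\frac d2\log P-O(1)$.*

*(ii) For an integer $\theta\ge1$ and a real $\lambda\ge0$, let*
$$\nu\triangleq\max_{\mathcal K\subseteq\mathcal H}\{\dim\mathcal K-\lambda c_\theta(\mathcal K)\}.$$
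*Then $d^{SL}\ge r-\nu-\lambda n_e(\theta+m_e)$.*

*Proof:* Part (i) follows by compactness in Plücker coordinates. Part (ii) rests on a supermodular function of subspaces, whose largest maximizer inherits the time invariance of the main channel. The details are in Appendix C. ∎

### D. Proof of Theorem 1

Let $\mathsf H_0$ consist of $r$ rows of $\mathsf H$ that span $\mathcal H$. Then $\mathsf T_l(\mathsf H_0)$ and $\mathsf T$ have the same kernel.

**Lemma 1.** *If $c_\theta=r(\theta+m)$, then $c_\theta(\mathcal K)\ge(\theta+m)\dim\mathcal K$ for all $\mathcal K\subseteq\mathcal H$.*

*Proof:* By assumption, $\mathsf T_\theta(\mathsf H_0)$ maps onto all polynomial vectors of degree below $\theta+m$. Write a basis of $\mathcal K$ as $\mathsf A(D)\mathsf H_0$, where $\mathsf A$ has full row rank $k$. Multiplication by $\mathsf A$ is injective on the vectors supported on $k$ suitable coordinates. Those of degree below $\theta+m$ form a real space of dimension $k(\theta+m)$. ∎

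*Part (a).* If $n_e\ge n^*$, the TI class emulates $\mathsf T$ by Proposition 3(i), and Proposition 2 applies with $\delta=0$.

Otherwise, apply Proposition 4(ii) with $\lambda=1/c_\theta$. Then $\nu\le r-1$, so $d^{SL}\ge1-n_e(\theta+m_e)/c_\theta$ for every $\theta$. Thus $d^{SL}\ge1-n_e/n^*>0$, and Proposition 1 gives $C_s^{AV}(P)>0$ for all $P>0$.

*Part (b).* The lower bound is Proposition 4(i). For the upper bound, let $\mathsf K$ be a polynomial basis of a maximizer in (2), and take $\mathsf A_l=\mathsf T_l(\mathsf K)$. By (1), $s_l=c_l-c_l(\mathcal K)=(r-\dim\mathcal K)l+O(1)$. Propositions 2 and 3(i) give the claim.

*Part (c).* By (a) we may assume $n_e<n^*$. Set
$$l_1=\lfloor ln_e/n^*\rfloor-m_e,\qquad e_i=\lfloor(i+1)n^*\rfloor-\lfloor in^*\rfloor\quad(0\le i<l_1+m_e).$$
Any $\theta+m_e$ consecutive $e_i$ sum to at least $\lfloor n^*(\theta+m_e)\rfloor\ge c_\theta$, and all of them sum to at most $n_el$. Proposition 3(ii), applied to the first $l_1$ inputs, shows that the SL class emulates the outputs of $\mathsf H_0$ at times below $l_1$. There remain $r(l+m-l_1)$ outputs, so Proposition 2 gives (3).

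For a balanced channel, $\lambda=r/c_\theta$ gives $\nu=0$. Optimizing Proposition 4(ii) over $\theta$ gives equality.

*Part (d).* Let $\phi=\min\{r,\,n_e(\theta_e+m_e)/(\theta_e+m)\}$, and note that $\phi\le n_e$. Let $\mathsf A_l$ select $\lfloor(i+1)\phi\rfloor-\lfloor i\phi\rfloor$ of the $r$ outputs of $\mathsf H_0$ at each time $i$. Consider its columns at $\theta$ consecutive times.

- If $\theta<\theta_e$, there are $n_t\theta\le n_e(\theta+m_e)$ such columns.
- If $\theta\ge\theta_e$, they have at most $\lceil\phi(\theta+m)\rceil$ nonzero rows, and
$$\phi(\theta+m)\le n_e(\theta_e+m_e)+\phi(\theta-\theta_e)\le n_e(\theta+m_e).$$

In both cases the rank is at most the integer $n_e(\theta+m_e)$. By Proposition 3(ii), the AV class emulates $\mathsf A_l$. There are $(r-\phi)l+O(1)$ unselected outputs, which proves (4).

If $c_{\theta_e}=r(\theta_e+m)$, take $\theta=\theta_e$ and $\lambda=1/(\theta_e+m)$. Lemma 1 gives $\nu=0$, and Proposition 4(ii) gives equality. ∎

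**Comment 1.** The proof of Proposition 2 needs only $I(M;\mathsf G\mathbf X)=o(l)$ uniformly in $\mathsf G$. Theorem 1 therefore also holds under the weak secrecy criterion of [5].

**Comment 2.** Taking $\lambda=1/\theta$ and $\theta\to\infty$ in Proposition 4(ii) gives $d^{SL}\ge(r-n_e)^+$ for every channel. If $m_e\ge m$, the eavesdropper can copy rows of $\mathsf H_0$. If $r=n_t$, it can observe input coordinates. In both cases all three s.d.o.f. equal $(r-n_e)^+$, as in [7].

## IV. Discussion and Numerical Examples

### A. Generic Main Channels

When $n_t\le n_r$, almost every channel has $r=n_t$. Such a channel is balanced by (1) and is covered by Comment 2. The remaining case is as follows.

**Corollary 1.** *Let $n_t>n_r$ and $m\ge1$. For Lebesgue-almost every choice of $\mathsf H[0],\dots,\mathsf H[m]$,*
$$n^*=\sup_{\theta\in\{1,2,\dots\}}\frac{\min\{n_t\theta,\ n_r(\theta+m)\}}{\theta+m_e}, \tag{5}$$
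*and the following hold.*

*(i) If $m\ge2n_r-2$, or $n_t-n_r$ divides $n_rm$, or $n_t\ge n_r(m+1)$, then the channel is balanced and $d^{SL}=n_r(1-n_e/n^*)^+$.*

*(ii) If $n_t\ge n_r(m+1)$ and $m_e\le m$, then*
$$d^{AV}=d^{SL}=\Big(n_r-n_e\frac{m_e+1}{m+1}\Big)^+,\qquad d^{TI}=\Big(n_r-\Big\lfloor n_e\frac{m_e+1}{m+1}\Big\rfloor\Big)^+ .$$

*(iii) If $n_e<n_t$ and $(m+1)(|n_t-n_e-n_r|+1)>n_e(n_t-n_e+n_tm_e)$, then $d^{TI}=\min\{n_r,n_t-n_e\}$.*

*Proof:* See Appendix D. ∎

When $n_t-n_r$ divides $n_rm$ and $m_e\le m$, the supremum in (5) is attained at $\theta=n_rm/(n_t-n_r)$, and
$$\frac1{n^*}=\frac{m_e}m\cdot\frac1{n_r}+\Big(1-\frac{m_e}m\Big)\frac1{n_t}.$$
The threshold is then a harmonic mean of $n_r$ and $n_t$, weighted by the ratio of the two memories.

By Proposition 2, even a *known* noiseless time-invariant eavesdropper of rank $n_e$ allows at most $\min\{n_r,n_t-n_e\}$ s.d.o.f. Part (iii) shows that a generic main channel with sufficiently long memory attains this value without that knowledge.

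### B. The Cost of Not Knowing the Eavesdropper

The value (2) is not the minimum of the s.d.o.f. over the individual eavesdroppers. Let $n_e=2$ and $m_e=1$, and consider
$$\mathsf H(D)=\begin{bmatrix}1&0&0\\0&1&D^2\end{bmatrix},\qquad\mathsf G_\epsilon(D)=\begin{bmatrix}1&0&\epsilon D\\D&-\epsilon&0\end{bmatrix}.$$
Every polynomial vector in $\mathcal H$ of degree at most one is a multiple of the first row of $\mathsf H$. Each admissible eavesdropper therefore has a polynomial null vector that $\mathsf H$ does not annihilate. If the eavesdropper is known, signaling along this vector gives one s.d.o.f. with no leakage.

However, the first row of $\mathsf G_\epsilon$ tends to the first row of $\mathsf H$ as $\epsilon\to0$. Also, $D$ times its first row minus its second row equals $\epsilon[0,1,D^2]$. The class thus emulates the whole main channel, and the secrecy capacity is zero at every power. The first antenna has lent its unused memory to the second.

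### C. Numerical Examples

Consider a generic channel with $n_t=4$, $n_r=1$ and $m=9$, and an eavesdropper with $n_e=2$. A memoryless main channel with these antenna numbers has zero secrecy capacity. Theorem 1 gives the following values.

| $m_e$ | $n^*$ | $d^{TI}$ | $d^{AV}$ | $d^{SL}$ |
|---|---|---|---|---|
| 0 | 4 | 1 | between 1/2 and 4/5 | 1/2 |
| 1 | 3 | 1 | between 1/3 and 5/11 | 1/3 |
| 2 | 12/5 | 1 | 1/6 | 1/6 |
| 3 | 2 | 0 | 0 | 0 |

Equality in (3) can fail without balance. Let $\mathsf H$ be block diagonal with blocks $[1\ \ D]$ and $\left[\begin{smallmatrix}1&D&0\\0&1&D\end{smallmatrix}\right]$, and let $m_e=0$ and $n_e=3$. Then $n^*=5$, and the bound (3) equals $6/5$. The eavesdropper can observe the last three inputs, so $d^{SL}\le1$.

## V. Conclusions

We determined when secrecy is possible over a finite-memory Gaussian MIMO channel if only the eavesdropper's number of antennas and memory are known. We obtained the s.d.o.f. against time-invariant eavesdroppers for all main channels, against sample-limited eavesdroppers for balanced channels, and against arbitrarily varying eavesdroppers under a rank condition. Outside these conditions, our bounds for the two time-varying classes need not coincide.

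## Appendix A: Proof of Proposition 1

### A. The Achievable Rate

The receiver may add independent noise, so we take $\mathbf W$ to be white with unit variance. Let $\rho=P/(2n_t)$, $\Gamma=\Gamma_l(\rho)$, and
$$\mathsf Q=(\rho^{-1}\mathsf I+\mathsf T^T\mathsf T)^{-1},\qquad\Lambda=\tfrac12\log\det(\mathsf I+\rho\mathsf T\mathsf T^T).$$
The eigenvalues of $\mathsf Q$ lie in $[\rho_0,\rho]$, where $\rho_0>0$ does not depend on $l$. Let $\mathbf X=\mathbf V+\mathbf N$, with independent $\mathbf V\sim\mathcal N(0,\rho\mathsf I-\mathsf Q)$ and $\mathbf N\sim\mathcal N(0,\mathsf Q)$. Since $\mathsf T\mathsf Q\mathsf T^T\preceq\mathsf I$,
$$I(\mathbf V;\mathbf Y)\ge\Lambda-n_r(l+m)/2 .$$

Replace each $\mathsf G$ by a matrix with $s$ orthonormal rows and the same row space. Let the columns of $\mathsf B$ be an orthonormal basis of $\ker\mathsf G$. Jacobi's identity $\det(\mathsf G\mathsf Q\mathsf G^T)=\det\mathsf Q\,\det(\mathsf B^T\mathsf Q^{-1}\mathsf B)$ gives
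$$I(\mathbf V;\mathsf G\mathbf X)=\tfrac12\log\frac{\rho^s}{\det(\mathsf G\mathsf Q\mathsf G^T)}=\Lambda-\tfrac12\log\det(\mathsf I+\rho\mathsf T\Pi_{\mathsf G}\mathsf T^T)\le\Lambda-\Gamma .$$

For each of these Gaussian pairs, the information density minus its mean is distributed as $(\log e)\sum_j\varrho_j\xi_j\eta_j$. Here $\xi_j,\eta_j$ are independent standard normal variables, and the $\varrho_j\in[0,1)$ are at most $n_tl$ canonical correlations. For fixed $\delta>0$, a deviation larger than $\delta l$ therefore has probability exponentially small in $l$, uniformly in $\mathsf G$.

*Codebook.* Use $\lfloor2^{\Gamma-n_r(l+m)/2-6\delta l}\rfloor$ messages. For each message draw $J=\lceil2^{\Lambda-\Gamma+3\delta l}\rceil\ge2^{3\delta l}$ independent copies of $\mathbf V$. The encoder selects one of them uniformly and adds $\mathbf N$.

The expected error probability of threshold decoding tends to zero. Given the codebook, the power at each time is an average with mean $P/2$ and variance $O(1/J)$. By Chebyshev's inequality, all $l$ power constraints hold with probability tending to one.

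*Secrecy.* Let $\Delta(\mu,\mathsf G)$ be the total variation distance between the law of $\mathsf G\mathbf X$ given message $\mu$ and $\mathcal N(0,\rho\mathsf I)$. The soft-covering bound [19] states that, for information density $\imath$ and any $\gamma$,
$$\mathbb E\Delta\le\Pr(\imath>\gamma)+\tfrac12\sqrt{2^\gamma/J}.$$
With $\gamma=\Lambda-\Gamma+\delta l$, this is exponentially small. Changing one codeword changes $\Delta$ by at most $1/J$. McDiarmid's inequality then gives $\Pr(\Delta>2l^{-3})\le\exp(-2Jl^{-6})$ for large $l$.

For each $s\le n_tl$, choose an $l^{-5}$-net in Frobenius norm within the set of orthonormalized eavesdropper matrices. These nets have $\exp(O(l^2\log l))$ elements in total, and there are $2^{O(l)}$ messages. Hence some codebook is reliable, meets the power constraints, and has $\Delta\le2l^{-3}$ for all messages and all net points.

Now let $\|\mathsf G-\mathsf G'\|_F\le l^{-5}$. For a fixed $\mathbf v$, the Gaussian vectors $\mathsf G(\mathbf v+\mathbf N)$ and $\mathsf G'(\mathbf v+\mathbf N)$ have covariance eigenvalues in $[\rho_0,\rho]$. Their divergence is therefore $O(l^{-10}(1+\|\mathbf v\|^2))$. Pinsker's inequality and the power constraint show that the average of $\Delta(\mu,\mathsf G)$ over messages is $O(l^{-3})$, uniformly over the class.

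The joint law of $(M,\mathsf G\mathbf X)$ is thus within $\zeta=O(l^{-3})$ of the product of its marginals. With $h_2$ the binary entropy and $|\mathcal M|$ the number of messages, continuity of entropy gives
$$I(M;\mathsf G\mathbf X)\le\zeta\log|\mathcal M|+h_2(\zeta)\to0 .$$
Letting $\delta\to0$ proves the first claim.

### B. Positivity at Every Power

Suppose $C_s^{AV}(P_0)>0$, and let $L=\lceil P_0/P\rceil$. Send a codeword of length $l$ and power $P_0$ in one of $L$ slots of length $l+m$. The slot is chosen uniformly and independently of the message, so the power at each time is at most $P$.

Announce the slot in a preamble of length $l$ and power $P$, followed by $m$ zeros. Since $L$ is fixed and $\mathsf H\ne0$, the receiver learns the slot with vanishing error probability. Given the slot, the eavesdropper has an AV observation of the original codeword plus a known offset, so the leakage vanishes. Thus $C_s^{AV}(P)\ge C_s^{AV}(P_0)/(L+1)$. ∎

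## Appendix B: Proof of Proposition 3

**Lemma B.1.** *The set of matrices emulated by a class is closed under left multiplication and under entrywise limits.*

*Proof:* The first claim is the data processing inequality. The second is the lower semicontinuity of mutual information under convergence in distribution. ∎

The same two facts, applied to $\mathsf G\mathbf X+\mathbf U/t$ as $t\to\infty$, show that a fixed independent noise $\mathbf U$ does not change the supremum of the leakage over any of our classes.

### A. Time-Invariant Eavesdroppers

If $n_e\ge n_t$, the eavesdropper can observe $\mathbf X$. Assume therefore that $n_e<n_t$.

**Lemma B.2.** *We have $n^*(\mathcal K)\le n_e$ if and only if $\mathcal K$ is contained in a rational subspace $\mathcal G$ with $\dim\mathcal G=n_e$ and $\deg\mathcal G\le n_em_e$.*

*Proof:* If $\mathcal G$ exists, then $c_\theta(\mathcal K)\le c_\theta(\mathcal G)\le n_e(\theta+m_e)$ by (1).

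Conversely, let $n^*(\mathcal K)\le n_e$. Letting $\theta\to\infty$ gives $\dim\mathcal K\le n_e$. Hence $\mathcal K^\perp$ has at least $t=n_t-n_e$ indices $\epsilon_1\le\epsilon_2\le\cdots$. If $\epsilon_t\ge1$, then (1) at $\theta=\epsilon_t$ reads
$$c_\theta(\mathcal K)=n_e\theta+\sum_{i\le t}\epsilon_i ,$$
so $\sum_{i\le t}\epsilon_i\le n_em_e$. This inequality also holds if $\epsilon_t=0$. Take $\mathcal G$ to be the annihilator of the first $t$ vectors of a minimal basis of $\mathcal K^\perp$, and apply F2. ∎

By the two lemmas, it suffices to emulate every polynomial matrix with $n_e$ rows whose degrees are bounded by nonnegative integers $\delta_j$ with $\sum_j\delta_j=n_em_e$. We use induction on $\sum_j|\delta_j-m_e|$. If this sum is zero, the matrix is admissible.

Otherwise there are rows $u,u'$ with bounds $\delta>m_e>\delta'$. Write $u=u_0+Du_1$ with $u_0$ constant, and for $\epsilon\ne0$ replace the two rows by
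$$v=u'+\epsilon u_1,\qquad v'=Du'-\epsilon u_0 .$$
Their degrees are at most $\delta-1$ and $\delta'+1$, so the new matrix is emulated by induction. Since $(Dv-v')/\epsilon=u$ and $v\to u'$ as $\epsilon\to0$, Lemma B.1 shows that the original matrix is emulated. This proves (i).

### B. Time-Varying Eavesdroppers

In this subsection times are numbered from 1. Let $S=\sum_ie_i$. By appending input coordinates that are identically zero, and zero columns to $\mathsf A$, we may assume that there are $n\ge S$ inputs at each time. For a space $\mathcal N$ of sequences, $\mathcal N_{[a,b]}$ denotes the subspace supported in $[a,b]$.

*Step 1: Shrinking the kernel.* Define the nonnegative, nondecreasing functions
$$\alpha(b)=nb-\sum_{i\le b+m_e}e_i,\qquad\beta(a)=n(a-1)-\sum_{i<a}e_i .$$
They satisfy $\beta(1)=0$ and $\alpha(b)\le\beta(b+1)$. By hypothesis, $\mathcal N=\ker\mathsf A$ has $\dim\mathcal N_{[a,b]}\ge\alpha(b)-\beta(a)$.

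We select linearly independent vectors in stages $b=1,\dots,l$. At stage $b$, we add vectors of $\mathcal N_{[1,b]}$ until $\alpha(b)$ have been selected in total. Each new vector is chosen to start as late as possible. Let $\mathcal N'$ be the span of all selected vectors. We claim that
$$\dim\mathcal N'_{[1,b]}\ge\alpha(b),\qquad\dim\mathcal N'_{[a,l]}\ge\alpha(l)-\beta(a). \tag{B.1}$$

The first inequality holds by construction. The second is clear if no selected vector starts before $a$. Otherwise, let $b$ be the last stage at which such a vector was selected. Later stages contribute $\alpha(l)-\alpha(b)$ vectors of $\mathcal N'_{[a,l]}$.

- If $b<a$, this suffices, since $\alpha(b)\le\beta(a)$.
- If $b\ge a$, the selection rule implies that $\mathcal N_{[a,b]}$ lies in the span obtained by stage $b$. It contributes a further $\alpha(b)-\beta(a)$ dimensions.

This proves (B.1).

*Step 2: A basis with the correct endpoints.* The annihilator $\mathcal G$ of $\mathcal N'$ contains the rows of $\mathsf A$ and has dimension $S$. By (B.1), for $b<l$ and $a>1$,
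$$\dim\mathcal G_{[1,b]}=S-n(l-b)+\dim\mathcal N'_{[b+1,l]}\ge\sum_{i\le b}e_i,$$
$$\dim\mathcal G_{[a,l]}=S-n(a-1)+\dim\mathcal N'_{[1,a-1]}\ge\sum_{i\ge a+m_e}e_i .$$

Any two flags of subspaces have a common adapted basis. Choose such a basis of $\mathcal G$ for the flags $\mathcal G_{[1,b]}$ and $\mathcal G_{[a,l]}$. Let $\tau_1\le\dots\le\tau_S$ list each time $i$ with multiplicity $e_i$. By the inequalities above, the $j$-th smallest ending time in the basis is at most $\tau_j$, and the $j$-th smallest starting time is at least $\tau_j-m_e$.

We can therefore enclose the support of each basis vector in a nonempty interval, so that the right endpoints are a permutation of $(\tau_j)$ and the left endpoints are a permutation of $(\tau_j-m_e)$.

*Step 3: Equalizing the lengths.* We show that every matrix whose rows lie in such intervals is emulated, by induction on the sum of the squared interval lengths.

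Suppose that no two intervals $[a,b]$, $[a',b']$ satisfy $a<a'\le b'<b$. Then the left and right endpoints can be sorted simultaneously. The intervals are thus $[\tau_j-m_e,\tau_j]$, and the matrix is admissible.

Otherwise, let $u,u'$ be the rows of such a pair. Write $u=u_L+u_R$, where $u_L$ is supported at times up to $b'$ and $u_R$ at later times. Replace the two rows by
$$v=u'+\epsilon u_L,\qquad v'=u'-\epsilon u_R .$$
These rows lie in $[a,b']$ and $[a',b]$. The endpoints are preserved, and the sum of squared lengths decreases by $2(a'-a)(b-b')>0$. Since $(v-v')/\epsilon=u$ and $v\to u'$, Lemma B.1 completes the induction. This proves (ii). ∎

## Appendix C: Proof of Proposition 4

### A. Time-Invariant Eavesdroppers

Assume $d\ge1$, so that $n_e<n_t$, and let $q=n_em_e$. Consider the polynomial vectors $g$, indexed by the $n_e$-subsets of the transmit antennas, that have degree at most $q$, have unit coefficient norm, and satisfy the Plücker relations. They form a compact set.

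Each $g$ is the Plücker vector of a rational subspace $\mathcal G$ of dimension $n_e$, and $\deg\mathcal G\le q$ by F2. Cramer's rule gives a matrix $\mathsf N_g$, linear in $g$, whose columns span $\mathcal G^\perp$. It has one column for each $(n_e+1)$-subset of the antennas, and its nonzero entries are entries of $g$ up to sign. By Lemma B.2 and (2),
$$\operatorname{rank}\mathsf H\mathsf N_g=r-\dim(\mathcal G\cap\mathcal H)\ge d .$$

By compactness there is $C_1>0$ with the following property. For every $g$, some $d\times d$ submatrix $\mathsf F$ of $\mathsf H\mathsf N_g$ has a determinant with a coefficient of magnitude at least $C_1$. The coefficients of a polynomial of degree $N$ are at most $2^N$ times the geometric mean of its modulus on the unit circle [21]. Hence the geometric mean of $|\det\mathsf F|$ is at least $C_2=2^{-d(m+q)}C_1$.

The matrix $\mathsf T_b(\mathsf F)^T\mathsf T_b(\mathsf F)$ is the covariance of $b$ consecutive samples of a stationary process whose spectral density has determinant $|\det\mathsf F|^2$. The determinant of the innovation covariance is the geometric mean of this function [20], and prediction from a finite past is no better than prediction from the infinite past. Therefore
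$$\det\big(\mathsf T_b(\mathsf F)^T\mathsf T_b(\mathsf F)\big)\ge C_2^{2b}.$$

Given a TI eavesdropper, choose $g$ such that $\mathcal G$ contains its rows. This is possible by completing a maximal independent set of its rows with constant rows. Let $\mathsf N_1$ consist of the $d$ columns of $\mathsf N_g$ used in $\mathsf F$. The columns of $\mathsf B=\mathsf T_{l-q}(\mathsf N_1)$ lie in $\ker\mathsf G$, and $\|\mathsf B\|^2\le C_3$ uniformly in $g$ and $l$. Thus $\Pi_{\mathsf G}\succeq\mathsf B\mathsf B^T/C_3$, and
$$\det(\mathsf I+\rho\mathsf T\Pi_{\mathsf G}\mathsf T^T)\ge\det\Big(\frac\rho{C_3}\mathsf B^T\mathsf T^T\mathsf T\mathsf B\Big)\ge\Big(\frac\rho{C_3}\Big)^{d(l-q)}C_2^{2(l-q)} .$$
Proposition 1 now gives (i).

### B. Reduction to Time-Invariant Subspaces

Identify a finitely supported row $g[i]$, $i\in\mathbb Z$, with $\sum_ig[i]D^{-i}$. For an interval $J$, let $\mathcal H(J)$ be the real space of rows that belong to $\mathcal H$ and are supported in $J$. For a finite-dimensional real space $\mathcal A$ of rows, define
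$$\Phi(\mathcal A)\triangleq\sum_I\dim\mathcal A|_I ,$$
where $I$ ranges over all intervals of $\theta$ times and $\mathcal A|_I$ is the space of restrictions to $I$.

**Lemma C.1.** *There is a constant $C$ such that $\dim\mathcal A\le\lambda\Phi(\mathcal A)+\nu|J|+C$ for every finite interval $J$ and every real subspace $\mathcal A\subseteq\mathcal H(J)$.*

*Proof:* Let $F(\mathcal A)=\dim\mathcal A-\lambda\Phi(\mathcal A)$. Restriction commutes with sums, and $(\mathcal A\cap\mathcal B)|_I\subseteq\mathcal A|_I\cap\mathcal B|_I$. Hence
$$F(\mathcal A+\mathcal B)+F(\mathcal A\cap\mathcal B)\ge F(\mathcal A)+F(\mathcal B). \tag{C.1}$$

The function $F$ takes finitely many values on the subspaces of $\mathcal H(J)$. By (C.1), its maximizers are closed under sums, so there is a unique largest maximizer $\mathcal A_J$. By uniqueness, shifting $J$ shifts $\mathcal A_J$.

If $J\subseteq J'$, then $F(\mathcal A_J\cap\mathcal A_{J'})\le F(\mathcal A_J)$. By (C.1), $\mathcal A_J+\mathcal A_{J'}$ is a maximizer for $J'$, and so $\mathcal A_J\subseteq\mathcal A_{J'}$.

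Let $\mathcal K\subseteq\mathcal H$ be the rational span of all the $\mathcal A_J$, and let $k=\dim\mathcal K$. Projection onto $k$ suitable antennas is injective on $\mathcal K$, so $\dim\mathcal A_J\le k|J|$.

Choose $J_0$ such that $\mathcal A_{J_0}$ contains a basis of $\mathcal K$. There are at least $|J|-2|J_0|-\theta$ intervals $I$ such that every translate of $J_0$ meeting $I$ lies in $J$. For such an $I$, the space $\mathcal A_J$ contains every shift of the basis vectors that meets $I$. An input supported in $I$ is annihilated by all these shifts exactly when it lies in $\mathcal K^\perp$. Hence $\dim\mathcal A_J|_I\ge c_\theta(\mathcal K)$, and
$$F(\mathcal A)\le F(\mathcal A_J)\le k|J|-\lambda c_\theta(\mathcal K)\,(|J|-2|J_0|-\theta)\le\nu|J|+C .\qquad∎$$

### C. Sample-Limited Eavesdroppers

First consider one block $J$ of length $b$. Let $\mathcal G$ be any real space of rows supported in $J$, and let $\Pi$ project onto its annihilator. Write $\mathsf T_b=\mathsf T_b(\mathsf H)$. This matrix has rank at least $rb$, and all but at most $2n_rm$ of its rows lie in $\mathcal H(J)$. Lemma C.1, applied to $\mathcal G\cap\mathcal H(J)$, gives
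$$\operatorname{rank}\mathsf T_b\Pi\ge(r-\nu)b-C'-\lambda\Phi(\mathcal G),\qquad C'=C+2n_rm .$$

On the finite union of Grassmannians of such spaces $\mathcal G$, the function $\Phi$ is lower semicontinuous and takes finitely many values. Each set $\{\Phi\le\varphi\}$ is therefore compact. On this set, the singular values of $\mathsf T_b\Pi$ that the rank bound at $\varphi$ forces to be positive are bounded away from zero. Hence, for a constant $C_b$ and all $\rho\ge1$,
$$\log\det(\mathsf I+\rho\mathsf T_b\Pi\mathsf T_b^T)\ge\big[(r-\nu)b-C'-\lambda\Phi(\mathcal G)\big]\log\rho-C_b . \tag{C.2}$$

Now place $\lfloor l/(b+\gamma)\rfloor$ blocks of length $b$ in the codeword, separated by gaps of length $\gamma=\max\{m,m_e\}$. Given an SL matrix $\mathsf G$, let $\mathcal G_j$ be the span of its rows restricted to block $j$. Each sample meets at most one block and at most $\theta+m_e$ intervals $I$, so
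$$\sum_j\Phi(\mathcal G_j)\le n_e(l+m_e)(\theta+m_e).$$

The projection $\Pi_{\mathsf G}$ dominates the direct sum of the block projections, and different blocks affect disjoint outputs of the receiver. Summing (C.2) over the blocks therefore bounds $2\Gamma_l(\rho)$ from below. Proposition 1 gives
$$d^{SL}\ge\frac{(r-\nu)b-C'}{b+\gamma}-\lambda n_e(\theta+m_e).$$
Letting $b\to\infty$ proves (ii). ∎

## Appendix D: Proof of Corollary 1

For almost every $\mathsf H$, all the matrices $\mathsf T_\theta(\mathsf H)$ have full rank [15, Secs. 4–5]. Thus $r=n_r$ and $c_\theta=\min\{n_t\theta,r(\theta+m)\}$, which gives (5). We will use the following dimension count.

**Lemma D.1.** *Consider the rational subspaces of $\mathbb R(D)^n$ with given indices $f_1,\dots,f_s$, and let $f=\sum_if_i$. Suppose that a subset of a fixed real algebraic manifold is assigned semialgebraically to each of them. If every such subset has codimension greater than $s(n-s)+nf$, then their union has measure zero.*

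*Proof:* The minimal bases range over a set of dimension at most $n(f+s)$. By F1, the minimal bases of one subspace form a set of dimension $\sum_{i,j}(f_i-f_j+1)^+\ge s^2$. Form the set of pairs consisting of a basis and a point of the assigned subset, and project it to the manifold. Every nonempty fiber has dimension at least $s^2$, so the image has positive codimension. ∎

### A. Proof of (i)

Let $\theta_0=\lfloor rm/(n_t-r)\rfloor$. For $\theta>\theta_0$, the balance inequality follows from Lemma 1. By (1), $c_\theta(\mathcal K)/\theta$ is nonincreasing in $\theta$, while $c_\theta=n_t\theta$ for $\theta\le\theta_0$. It therefore suffices to check $\theta=\theta_0$. Set
$$w=\theta_0+m,\qquad v=n_t\theta_0,\qquad c=rw-v,$$
so that $0\le c<n_t-r$. If $\theta_0=0$, there is nothing to check. If $c=0$, Lemma 1 applies. These cases cover the last two hypotheses of (i).

Now let $\theta_0\ge1$, $c\ge1$ and $m\ge2r-2$. Then $v\ge n_t>c+r$, so $2v>r(w+1)\ge2r^2$. Let $\mathcal V$ be the image of $\mathsf T_{\theta_0}(\mathsf H)$. It is a $v$-dimensional subspace of the $rw$-dimensional space of polynomial vectors of degree below $w$.

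If $\mathcal K$ is the row space of $\mathsf A(D)\mathsf H$, then $c_{\theta_0}(\mathcal K)=v-\dim(\mathcal V\cap\ker\mathsf A)$. We must therefore show that
$$\dim_{\mathbb R}(\mathcal V\cap\mathcal F)\le\frac vr\dim\mathcal F\quad\text{for all rational }\mathcal F\subseteq\mathbb R(D)^r . \tag{D.1}$$

*Step 1: Almost every $\mathcal V$ in the Grassmannian satisfies (D.1).* In a violation we may replace $\mathcal F$ by the rational span of $\mathcal V\cap\mathcal F$. Its indices are then below $w$, which leaves finitely many lists of indices. Let $s=\dim\mathcal F$, where $0<s<r$. Let $f=\deg\mathcal F$ and $t=\dim(\mathcal V\cap\mathcal F)>sv/r$.

By F1, the vectors of $\mathcal F$ with degree below $w$ form a space of dimension $sw-f$. The subspaces $\mathcal V$ meeting it in dimension $t$ have codimension
$$t\,(c-sw+f+t)>\frac{sv}r\Big(\frac{c(r-s)}r+f\Big)\ge s(r-s)+rf ,$$
where we used $v\ge r^2$ and $c\ge1$. Lemma D.1 proves the claim.

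*Step 2: The map $\mathsf H\mapsto\mathcal V$ is a submersion wherever $\mathsf T_{\theta_0}(\mathsf H)$ is injective and $\mathsf T_{\theta_0+1}(\mathsf H)$ is onto.* The shifts $D^jh$, $0\le j<\theta_0$, of the columns $h$ of $\mathsf H$ form a basis of $\mathcal V$. Surjectivity of the differential thus amounts to the following statement. For any $y_0,\dots,y_{\theta_0-1}$ of degree below $w$, there is $u$ of degree at most $m$ with $D^ju\equiv y_j\pmod{\mathcal V}$ for all $j$.

Start with $u=y_0$. Suppose that $\deg u<w-i$ and that the congruences hold for $j\le i$, where $i<\theta_0-1$. Since $\mathsf T_{\theta_0+1}(\mathsf H)$ is onto, we can write
$$D^{i+1}u-y_{i+1}=\mathsf H(x_0+D^{i+1}x_1),\qquad\deg x_0\le i,\quad\deg x_1\le\theta_0-i-1 .$$
Let $u'=u-\mathsf Hx_1$. The earlier congruences still hold, because $D^j\mathsf Hx_1\in\mathcal V$ for $j\le i$. Moreover, $D^{i+1}u'=y_{i+1}+\mathsf Hx_0$. This gives the next congruence and $\deg u'<w-i-1$. The induction ends with a vector of degree at most $m$.

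The two rank conditions hold almost everywhere, and preimages of null sets under a submersion are null. Hence almost every channel is balanced, and Theorem 1(c) gives $d^{SL}$.

### B. Proof of (ii)

Here $c_\theta=r(\theta+m)$ for all $\theta\ge1$, so $n^*=r(m+1)/(m_e+1)$. If $n_e\ge n^*$, all the expressions in (ii) are zero, in agreement with Theorem 1(a).

Otherwise $n_e(m_e+1)<n_t$, so $\theta_e=1$ and Theorem 1(d) gives $d^{AV}$ and $d^{SL}$. By Lemma 1, $n^*(\mathcal K)\ge\dim\mathcal K\,(m+1)/(m_e+1)$ for all $\mathcal K\subseteq\mathcal H$. Equality holds when $\mathcal K$ is spanned by rows of $\mathsf H$. Substituting into (2) gives $d^{TI}$.

### C. Proof of (iii)

Let $t=n_t-n_e$. By (2), Lemma B.2 and F2, $d^{TI}$ is the minimum of $\operatorname{rank}\mathsf H\mathsf N$ over minimal bases $\mathsf N$ of $t$-dimensional rational subspaces of degree at most $n_em_e$.

Fix such an $\mathsf N$ and distinct real numbers $z_0,\dots,z_m$. By F1 and polynomial interpolation, the linear map $\mathsf H\mapsto(\mathsf H(z_j)\mathsf N(z_j))_{j=0}^m$ is onto. Rank-deficient $n_r\times t$ matrices have codimension $|t-n_r|+1$. The channels with $\operatorname{rank}\mathsf H\mathsf N<\min\{n_r,t\}$ therefore have codimension at least $(m+1)(|t-n_r|+1)$. By hypothesis this exceeds $tn_e+n_tn_em_e$, and Lemma D.1 completes the proof. ∎
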